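\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relwt}{\textup{\texttt{rel-wt}}}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The gaps between weights of Generalized Reed--Muller codes:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a prime $p$ and a degree $r$. Lovett proved that every limit of relative
weights of polynomials of degree at most $r$ over $\F_p$, in any number of
variables, has the form $\ell/p^k$. His proof uses the polynomial regularity
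lemma and the Kaufman--Lovett theorem that biased polynomials have low rank.
We give a short proof from first principles, with no regularization.

The main step shows that if $f$ has bounded degree, then $e^{2\pi i f/p}$ is
likely to have nearly the same average on \emph{all} cosets of a random
subspace of large constant dimension. This takes one induction on the degree,
works for every prime, and gives the Kaufman--Lovett theorem in a few more
lines.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the real numbers that can be approximated by relative
weights of low-degree polynomials. A prime $p$ is fixed throughout.

\begin{dfn}[Codes and relative weights]
The Generalized Reed--Muller code $RM_p(r,m)$ consists of the functions
$f:\F_p^m\to\F_p$ given by polynomials of total degree at most $r$. The
relative weight of $f$ is $\relwt(f)=\Pr_{x\in\F_p^m}[f(x)\ne0]$. We write
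$$
W_p(r)=\{\relwt(f): f\in RM_p(r,m),\ m\ge1\}.
$$
\end{dfn}

\begin{dfn}[$p$-rational numbers]
A real number is \emph{$p$-rational} if it equals an integer divided by a
power of $p$.
\end{dfn}

Each element of $W_p(r)$ is $p$-rational, but for $r\ge2$ the denominators are
unbounded, so this alone places no restriction on the limit points. Lovett
showed that they are $p$-rational as well.

\begin{thm}[Main theorem; Lovett \cite{lov09}]\label{thm:main}
Let $p$ be a prime and $r\ge0$ an integer. If $\alpha\in[0,1]$ is not
$p$-rational, then $W_p(r)\cap(\alpha-\epsilon,\alpha+\epsilon)=\emptyset$ for
some $\epsilon>0$. Equivalently, every point of the closure of $W_p(r)$ is
$p$-rational.
\end{thm}

Since $\Pr[f=a]=1-\relwt(f-a)$, the theorem also restricts the distributions
that polynomials of bounded degree can approximate.

\begin{cor}[\cite{lov09}]
Let $f_1,f_2,\dots$ be polynomials over $\F_p$ of degree at most $r$. If their
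values on uniform inputs converge in distribution to a random variable $X$,
then $\Pr[X=a]$ is $p$-rational for each $a\in\F_p$.
\end{cor}

Our contribution is a simpler proof of Theorem~\ref{thm:main}, for all $p$ and
$r$. It relies on none of the results cited below. It uses two elementary
facts about polynomials: taking a difference lowers the degree, and a non-zero
polynomial function of bounded degree is non-zero on a constant fraction of
its inputs.

\subsection{Related work}

The proof in \cite{lov09} has two substantial inputs. One is the regularity
lemma of Green and Tao \cite{gt07}, applied with a growth function tailored to
$\alpha$. The other is the theorem that a biased polynomial is a function of
boundedly many polynomials of lower degree, due to Green and Tao for $r<p$ and
to Kaufman and Lovett \cite{kl08} in general. Most of the difficulty lies in
this second input. Its proof in \cite{kl08} approximates the polynomial by a
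function of its derivatives, refines these to a strongly regular family,
proves counting lemmas for that family on cubes, and uses them to remove the
errors of the approximation.

Khodabandeh and Shinkar \cite{ks26} recently proved the case $p=2$ of
Theorem~\ref{thm:main}, again by regularization and the Kaufman--Lovett
theorem. They remark that they know of no elementary proof, even for
$\alpha=1/3$. Their result is an input to the sampling lower bounds of Zhong
\cite{zho26}. For multilinear forms, the relation between bias and rank is now
known with polynomial bounds (Janzer \cite{jan20}, Mili\'cevi\'c \cite{mil19})
and with linear bounds (Chen and Ye \cite{cy26}). The usual passage from
multilinear forms to polynomials, as in \cite[Theorem 1.4]{jan20}, requires
$r<p$.

We dispense with the first input and give a direct proof of the second. Our
approximation by derivatives is accurate at every point, so there are no
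errors to remove, and neither regular families nor counting lemmas are needed.

Several ingredients are borrowed. Writing a biased polynomial phase as an
average of phases of its derivatives is the idea of Bogdanov and Viola
\cite{bv07}. Bhowmick and Lovett \cite[Section 3]{bl15} take the directions of
these derivatives from a random subspace, and obtain an approximation at most
points. The dichotomy in Lemma~\ref{lem:cosets}, in which either all averages
are small or one large average lowers the degree, is modeled on Walsh's proof
of the convergence of nilpotent ergodic averages \cite{wal12}, which
Zorin-Kranich \cite{zk11} made uniform over translates. Identity
\eqref{eq:inversion} is a form of Fourier inversion, which is put to similar
use in \cite{kl08}. What we believe to be new is the proof of
Lemma~\ref{lem:cosets} by a pair of nested random subspaces, and the resulting
route to Theorem~\ref{thm:main}.

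\subsection{Organization}

Section~\ref{sec:theorem} derives Theorem~\ref{thm:main} from the statement
that bias implies low rank (Lemma~\ref{lem:main}). Section~\ref{sec:lemma}
proves that statement. Section~\ref{sec:open} lists two questions.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:theorem}

Averages and probabilities over finite sets are uniform. Let
$\omega=e^{2\pi i/p}$, and for $f:\F_p^m\to\F_p$ let
$\bias(f)=\E_x\,\omega^{f(x)}$. The following statement is due to Kaufman and
Lovett \cite{kl08}. We prove it in full in the next section.

\begin{lemma}\label{lem:main}
For every $r\ge1$ and $\delta\in(0,1]$ there is an integer $c=c(p,r,\delta)$
with the following property. For every $m$, each $f\in RM_p(r,m)$ with
$|\bias(f)|\ge\delta$ can be written as $f=F(g_1,\dots,g_c)$, where
$g_1,\dots,g_c\in RM_p(r-1,m)$ and $F:\F_p^c\to\F_p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
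We use induction on $r$, starting from $W_p(0)=\{0,1\}$. Let $r\ge1$, and let
$f_1,f_2,\dots$ have degree at most $r$ and satisfy $\relwt(f_n)\to\alpha$. We
must show that $\alpha$ is $p$-rational, so we may assume $\alpha\ne1-1/p$.
Put $\delta=\frac12|1-1/p-\alpha|$. Orthogonality of characters gives
$$
1-\frac1p-\relwt(f_n)=\frac1p\sum_{t\in\F_p\setminus\{0\}}\bias(tf_n).
$$
Hence, for all large $n$, some non-zero multiple of $f_n$ has bias at least
$\delta$ in absolute value. By Lemma~\ref{lem:main} we can then write
$f_n=F_n(G_n)$, where $G_n$ is a $c$-tuple of polynomials of degree at most
$r-1$ and $c$ does not depend on $n$. There are finitely many functions
$\F_p^c\to\F_p$, so after passing to a subsequence all the $F_n$ equal one
function $F$.

For $z\in\F_p^c$ we have
\begin{equation}\label{eq:inversion}
\one[z=0]=p^{-c}\sum_{a\in\F_p^c}
\big(\one[a\cdot z\ne1]-\one[a\cdot z\ne0]\big).
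\end{equation}
Indeed, every summand is $1$ if $z=0$, and otherwise $a\cdot z$ takes all
values equally often. Substitute $z=G_n(x)-b$, average over $x$, and sum over
the $b\in\F_p^c$ with $F(b)\ne0$. This gives
$$
\relwt(f_n)=p^{-c}\sum_{b:\,F(b)\ne0}\ \sum_{a\in\F_p^c}
\Big(\relwt\big(a\cdot(G_n-b)-1\big)-\relwt\big(a\cdot(G_n-b)\big)\Big).
$$
The right side involves a fixed number of weights, all in
$W_p(r-1)\subseteq[0,1]$. Along a further subsequence they all converge, and
by induction their limits are $p$-rational. Thus $p^c\alpha$ is an integer
combination of $p$-rational numbers, and so $\alpha$ is $p$-rational.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

Let $V$ be a finite-dimensional vector space over $\F_p$. Polynomials on $V$
are defined using any choice of linear coordinates. Translation and
restriction to a subspace do not increase the degree. If $f$ has degree at
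most $r$, where $r\ge1$, then each \emph{derivative} $x\mapsto f(x+h)-f(x)$
has degree at most $r-1$.

We first recall a standard weak bound on the minimum distance of the code.

\begin{claim}\label{claim:distance}
If $g:V\to\F_p$ has degree at most $D$ and is not identically zero, then
$\relwt(g)\ge p^{-D}$.
\end{claim}

\begin{proof}
Using $x_i^p=x_i$, write $g$ with all exponents below $p$. Choose a monomial
of $g$ of largest total degree. It involves at most $D$ variables, and it
keeps its coefficient whatever values are given to the other variables. So
after each such assignment, $g$ is non-zero at one or more of the at most
$p^D$ remaining points.
\end{proof}

\begin{dfn}[Patterns]
Given $f:V\to\F_p$ and a subspace $H\subseteq V$, the \emph{$H$-pattern} of a
point $x\in V$ is the tuple $(f(x+h))_{h\in H}$. A subspace $U$ \emph{sees all
$H$-patterns} if every point of $V$ has the same $H$-pattern as some point of
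$U$.
\end{dfn}

\begin{claim}\label{claim:patterns}
For all $r\ge1$, $k\ge0$ and $\eta>0$ there is $K\ge k$ with the following
property. Let $\dim V\ge K$, let $f:V\to\F_p$ have degree at most $r$, and let
$H\subseteq V$ be a subspace of dimension $k$. Then a uniformly random
$K$-dimensional subspace $U\supseteq H$ sees all $H$-patterns with probability
at least $1-\eta$.
\end{claim}

\begin{proof}
The set of points $x$ with a given pattern $(a_h)_{h\in H}$ has indicator
function
$$
\prod_{h\in H}\big(1-(f(x+h)-a_h)^{p-1}\big),
$$
of degree at most $D=(p-1)rp^k$. By Claim~\ref{claim:distance}, each pattern
that occurs does so on at least a fraction $\beta=p^{-D}$ of $V$. In
particular, at most $1/\beta$ patterns occur.

Generate $U$ by adjoining independent uniform vectors $v_1,v_2,\ldots\in V$ to
$H$ until the span has dimension $K$. Then $U$ contains $v_1,\dots,v_{K-k}$,
so it misses some pattern with probability at most
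$\beta^{-1}(1-\beta)^{K-k}$. This is at most $\eta$ once $K$ is large in terms
of $p,r,k,\eta$.
\end{proof}

\begin{dfn}[Coset averages and oscillation]
For $\varphi:V\to\mathbb{C}$ and subspaces $H,U\subseteq V$, let
$$
A_H\varphi(x)=\E_{h\in H}\,\varphi(x+h),\qquad
\osc_U(\varphi)=\max_{x,y\in U}|\varphi(x)-\varphi(y)|.
$$
\end{dfn}

Note that $\osc_U$ is a seminorm. If $H\subseteq U$, then $A_U\varphi$ is an
average of translates of $A_H\varphi$, and therefore
\begin{equation}\label{eq:monotone}
\osc_V(A_U\varphi)\le\osc_V(A_H\varphi).
\end{equation}
The next lemma is the heart of the proof.

\begin{lemma}\label{lem:cosets}
For every $r\ge0$ and $\epsilon>0$ there is an integer $k=k(p,r,\epsilon)$
with the following property. If $\dim V\ge k$, if $f:V\to\F_p$ has degree at
most $r$, and if $H$ is a uniformly random $k$-dimensional subspace of $V$,
then
$$
\E_H\,\osc_V(A_H\omega^f)\le\epsilon.
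$$
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=0$ take $k=0$. For $r\ge1$ put
$\eta=\epsilon/5$ and $k=k(p,r-1,\eta^2)$, and take $K$ from
Claim~\ref{claim:patterns}. We show that $K$ can serve as $k(p,r,\epsilon)$.

Let $\dim V\ge K$ and $\varphi=\omega^f$. Choose a uniformly random pair of
subspaces $H\subseteq U$ of $V$, of dimensions $k$ and $K$. Given $U$, the
subspace $H$ is uniform among the $k$-dimensional subspaces of $U$. Given $H$,
the subspace $U$ is distributed as in Claim~\ref{claim:patterns}. Call $U$
\emph{balanced} if $|A_U\varphi(x)|\le\eta$ for all $x\in V$.

Fix an unbalanced $U$, and choose a coset $S$ of $U$ on which the average
$\mu$ of $\varphi$ satisfies $|\mu|>\eta$. For $y\in U$ we have $y+S=S$, so
$$
\overline{\mu}\,\varphi(y)=\E_{z\in S}\,\omega^{g_z(y)},
\qquad\text{where } g_z(y)=f(y)-f(y+z).
$$
Each $g_z$ is a polynomial of degree at most $r-1$ on $U$, and the choice of
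$S$ did not involve $H$. The triangle inequality and the induction hypothesis,
applied with $U$ as the ambient space, give
\begin{equation}\label{eq:inside}
\E_{H\subseteq U}\,\osc_U(A_H\varphi)
\le\frac1{|\mu|}\,\E_{z\in S}\,\E_{H\subseteq U}\,\osc_U(A_H\omega^{g_z})
\le\frac{\eta^2}{|\mu|}\le\eta.
\end{equation}

We now bound the expectation of $\osc_V(A_U\varphi)$ by considering three
events, which together cover all pairs $H\subseteq U$.
\begin{enumerate}
\item \emph{$U$ is balanced.} Then $\osc_V(A_U\varphi)\le2\eta$, so this event
contributes at most $2\eta$.

\item \emph{$U$ does not see all $H$-patterns.} This has probability at most
$\eta$, and the oscillation never exceeds $2$. The contribution is at most
$2\eta$.

\item \emph{$U$ is unbalanced and sees all $H$-patterns.} The value
$A_H\varphi(x)$ depends only on the $H$-pattern of $x$, so $A_H\varphi$ takes
the same set of values on $U$ as on $V$. By \eqref{eq:monotone},
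$$
\osc_V(A_U\varphi)\le\osc_V(A_H\varphi)=\osc_U(A_H\varphi).
$$
By \eqref{eq:inside}, the contribution is at most $\eta$.
\end{enumerate}
Hence $\E_U\,\osc_V(A_U\varphi)\le5\eta=\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $V=\F_p^m$, $\varphi=\omega^f$ and $k=k(p,r,\delta/p)$. There is a
subspace $H$ of dimension at most $k$ with
$$
\osc_V(A_H\varphi)\le\delta/p.
$$
This follows from Lemma~\ref{lem:cosets} if $m\ge k$, and otherwise we take
$H=V$. The mean of $A_H\varphi$ is $\bias(f)$, so
$|A_H\varphi(x)|\ge\delta-\delta/p\ge\delta/2$ for every $x$.

We claim that the values of the derivatives $f(x+h)-f(x)$, $h\in H$, determine
$f(x)$. Suppose that they all agree at two points $x$ and $y$. Then
$$
A_H\varphi(y)=\omega^{f(y)-f(x)}A_H\varphi(x).
$$
If $f(x)\ne f(y)$, then $|\omega^{f(y)-f(x)}-1|\ge2\sin(\pi/p)\ge4/p$. It
follows that $|A_H\varphi(y)-A_H\varphi(x)|\ge2\delta/p$, contrary to the
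choice of $H$. Thus $f$ is a function of at most $p^k$ polynomials of degree
at most $r-1$. Padding the list with zeros, we may take $c=p^k$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The following observation
is not needed for it.

\begin{rmk}
For any fixed prime $p$ and fixed $r\ge1$, including $r\ge p$,
Lemma~\ref{lem:main} holds with $c=O\big((\log(2/\delta))^{r\cdot r!}\big)$.
Implied constants here depend on $p$ and $r$. To see this we make two
economies, both also used in \cite[Section 3]{bl15}.

First, let $h_1,\dots,h_k$ be a basis of $H$. Expanding $f(x+\sum_i t_ih_i)$
in monomials in $t$ shows that the translates of $f$ by $H$ span a space of
dimension at most $N=(k+1)^r$. So at most $N$ translates determine the
pattern, and we may take $D=(p-1)rN$ in Claim~\ref{claim:patterns}. The
derivatives along $H$ lie in the same space, so we may take $c=N$ in the proof
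of Lemma~\ref{lem:main}.

Second, in Claim~\ref{claim:patterns} put $n=K-k-1$. The $p^n$ points
$v_{n+1}+\sum_{i\le n}t_iv_i$, $t\in\F_p^n$, lie in $U$, and they are uniform
in $V$ and pairwise independent. By Chebyshev's inequality and a union bound,
they miss some pattern with probability at most $\beta^{-2}p^{-n}$. So for
$\eta\le1$ it suffices to take $K=k+1+2D+\lceil\log_p(1/\eta)\rceil$.

For $\epsilon\le1$ the recursion in Lemma~\ref{lem:cosets} now reads
$$
k(p,r,\epsilon)=O\big((k(p,r-1,\epsilon^2/25)+1)^r+\log(2/\epsilon)\big),
\qquad k(p,0,\epsilon)=0.
$$
Hence $k(p,r,\epsilon)=O\big((\log(2/\epsilon))^{r!}\big)$, and the bound on
$c$ follows.
\end{rmk}

\section{Open problems}\label{sec:open}

Lovett \cite{lov09} asked how large the degree must be for a relative weight
to come within $\epsilon$ of a given $\alpha$ that is not $p$-rational. Our
argument in Section~\ref{sec:theorem} passes to subsequences and does not
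answer this. In particular, we obtain no explicit lower bound on the distance
from $1/3$ to $W_2(r)$.

A second question concerns Lemma~\ref{lem:cosets}. For fixed $p$ and $r$, does
it hold with $k=O(\log(1/\epsilon))$ as $\epsilon\to0$? Our proof loses a power
at each step of the induction, because it asks the larger subspace to see
every pattern.

\end{document}
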